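\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\D}{\mathscr{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lip}{\operatorname{Lip}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf Locating Gradual Changes\\ under Unknown Tails and Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A feature of a time series, such as its mean or its volatility, may stay constant for a while and then begin to drift. Existing nonparametric estimators of the onset are calibrated to a known order of magnitude of the noise. Under heavy tails or strong dependence this order is not known. We construct an estimator whose error is bounded, sample path by sample path, by the scale at which the signal emerges from the realized noise near the onset. For every integrable tail bound and every strong mixing rate, we determine the minimax rate of the problem, and we do the same for fractional Gaussian errors. The estimator attains these rates, with no logarithmic loss, without knowing the tails, the dependence or the smoothness of the change. Its only input is a null sequence that dominates the error in the law of large numbers. This sequence may decay arbitrarily slowly and does not affect the rate, and without some input of this kind no estimator is consistent. In the special case treated by Vogt and Dette (2015), their rate $(\tau_T/\sqrt T)^{1/\kappa}$ with $\tau_T\to\infty$ improves to $T^{-1/(2\kappa-1)}$.
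\end{abstract}

\section{Introduction}

Many time series leave a stable regime slowly. Temperature records are level for decades before a warming trend sets in, and the volatility of a stock index may build up over months. In both cases one would like to date the beginning of the change. In both cases the noise is also hard to model. Long memory is a serious possibility for temperature data [see Bloomfield (1992)]. The tail index of financial returns is typically found to lie between two and five [see Cont (2001)], so the squared returns, which carry the information on volatility, may have infinite variance.

This paper asks how precisely a gradual change can be dated when neither the tails nor the dependence are known. We work in the framework of Vogt and Dette (2015). A feature of a locally stationary process $\{X_{t,T}\}$ is constant on the rescaled time interval $[0,u_0]$ and varies afterwards. Its variation on $[0,u]$ is quantified by a CUSUM measure $\D(u)$, which those authors assume to satisfy
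\begin{equation}\label{kappa}
\D(u_0+h)/h^{\kappa}\to c_\kappa>0\qquad\text{as }h\searrow0 .
\end{equation}
They estimate $u_0$ by comparing an empirical version of $\D$ with a threshold $\tau_T/\sqrt T\to0$, where $\tau_T\to\infty$. Their main theorem gives the rate $(\tau_T/\sqrt T)^{1/\kappa}$. It assumes geometric mixing and more than four moments, or more than eight if the feature is the variance.

Several related methods have been developed since. Nie and Nicolae (2021) treat changes of the whole distribution. Bastian and Dette (2025) use multiscale statistics to date the first relevant deviation of a mean, assuming a strong approximation of the errors by Brownian motion. Hu\v{s}kov\'a, Neumeyer and Selk (2026) develop thresholding into a general principle for regression with independent data. For increasing regression functions they come close to the rate $(\log T/T)^{1/(2\kappa-1)}$, with a threshold that depends on $\kappa$.

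The best rates we know of were obtained in the location model $X_{t,T}=\mu(t/T)+\varepsilon_t$. Raimondo (1998) showed that a cusp of order $\kappa-1$ can be located at the minimax rate $T^{-1/(2\kappa-1)}$ under independent errors. Mallik, Banerjee and Sen (2013) reach this rate for a one-sided departure from a baseline, with a bandwidth that depends on $\kappa$. Faster rates are possible in smaller classes, where $\mu$ has additional smoothness on both sides of the singularity [see Goldenshluger, Tsybakov and Zeevi (2006)]. For cusps and kinks under long memory we refer to Wang (1999), Wishart and Kulik (2010) and Wishart (2011). All of these results are tied to a particular noise model. Abrupt changes are different: Ben Hariz, Wylie and Zhang (2007) obtain the rate $1/T$ under short and long memory alike, and Gurdogan and Menz (2026) give a pathwise criterion for consistency.

Our estimator shrinks a bracket around $u_0$ by comparing two local CUSUM statistics with each other. The decisions are correct as long as the signal dominates the noise at the current scale. Later decisions are arbitrary, but they cannot move the estimate out of a bracket that is already short. The procedure therefore never has to find out at which scale the noise takes over. We obtain the following results.
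\begin{enumerate}
\item[(i)] A deterministic error bound, which makes no assumption on the law of the noise (Theorem \ref{thm-path}).
\item[(ii)] A general rate. Suppose that the feature has moved by about $\gamma(h)$ at time $u_0+h$ and that averages of $n$ observations have error $s(n)$. Then the estimation error is $O_p(\rho_T)$, where
\[ \gamma(\rho_T)=s(T\rho_T) \]
(Theorem \ref{thm-rate}). The estimator uses neither $\gamma$ nor $s$. It needs only a null sequence $\eta_T$ with $s(T)=o(\eta_T)$, for instance $1/\log T$ when $s$ decays polynomially.
\item[(iii)] An explicit formula for $s$ under an arbitrary integrable tail bound and an arbitrary mixing rate, with a matching minimax lower bound for each such pair (Proposition \ref{prop-noise} and Theorem \ref{thm-lower}). Infinite variance and non-summable mixing coefficients are included. The rate is also optimal under fractional Gaussian errors.
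\item[(iv)] An impossibility result, which shows that some prior bound such as $\eta_T$ is needed even for consistency (Theorem \ref{thm-imposs}).
\end{enumerate}

Some ingredients are borrowed. Our measure of time-variation is a local form of the one of Vogt and Dette, and our pilot step is a variant of their estimator. Discarding part of a bracket after a comparison goes back at least to Kiefer (1953). Ratios of CUSUM statistics are familiar from self-normalization [see Shao and Zhang (2010)]. Two-sided bounds on the signal help adaptation here as self-similarity does in Picard and Tribouley (2000). Combining tails and mixing rates in one quantile integral is due to Doukhan, Massart and Rio (1994) and Rio (1995).

Section 2 describes the model, Section 3 the local measure of time-variation and Section 4 the estimator. The results are stated in Section 5, and Section 6 comments on computation. The proofs are collected in the Appendix.

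\section{Model Setting}

We observe $\R^d$-valued variables $X_{1,T},\dots,X_{T,T}$ and use the notion of local stationarity of Vogt (2012).

\begin{definition}\label{def-ls}
The array $\{X_{t,T}\}$ is locally stationary if there are strictly stationary processes $\{X_t(u):t\in\mathbb Z\}$, $u\in[0,1]$, and variables $U_{t,T}(u)\ge0$ with a uniformly bounded moment of some positive order, such that almost surely
\[ \|X_{t,T}-X_t(u)\|\le\bigl(|t/T-u|+1/T\bigr)U_{t,T}(u). \]
\end{definition}

The feature of interest is described by a family $\F$ of measurable functions $f:\R^d\to\R$ with a finite envelope. To avoid questions of measurability, we assume that suprema over $\F$ can be taken over a countable subfamily. For $z\in\ell_\infty(\F)$ write $|z|_\F=\sup_{f\in\F}|z(f)|$. Put
\[ Y_{t,T}=\bigl(f(X_{t,T})\bigr)_{f\in\F},\qquad \mu(u)=\bigl(\ex f(X_t(u))\bigr)_{f\in\F}\in\ell_\infty(\F). \]
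Like Vogt and Dette, we assume throughout that
\begin{equation}\label{bias}
|\ex Y_{t,T}-\mu(u)|_\F\le C_0\bigl(|t/T-u|+1/T\bigr)\qquad\text{for all }t,T,u.
\end{equation}
This follows from their condition (C4), and it makes $\mu$ Lipschitz with constant $C_0$. The gradual change point is
\[ u_0=\max\{u\in[0,1]:\mu\text{ is constant on }[0,u]\}. \]
The value $u_0=0$ is allowed, and $u_0=1$ means that there is no change.

\begin{example}\label{ex1}
The mean of a real process corresponds to $\F=\{\mathrm{id}\}$. Finite families of monomials give covariances, higher moments and, after stacking lagged values, autocovariances.
\end{example}

\begin{example}\label{ex2}
Let $\F$ be the unit ball of the reproducing kernel Hilbert space of a Gaussian kernel. Then $\mu(u)$ determines the law of $X_t(u)$, and $u_0$ is the time at which the marginal distribution begins to change.
\end{example}

\section{A Local Measure of Time-Variation}

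Define the integrated feature and its empirical counterpart by
\[ \Lambda(u)=\int_0^u\mu(w)\,dw,\qquad \hat\Lambda_T(u)=\int_0^uY_{\lceil wT\rceil,T}\,dw. \]
The measure of Vogt and Dette is $\D(u)=\sup_{v\le u}|\Lambda(v)-(v/u)\Lambda(u)|_\F$. Its estimate carries the noise of all observations up to time $u$, although the signal comes from $[u_0,u]$ only. We therefore allow both ends of the interval to move. For a function $\Psi:[0,1]\to\ell_\infty(\F)$ and an interval $I\subset\R$, let
\[ V(\Psi;I)=\sup\Bigl\{\Bigl|\Psi(v)-\frac{y-v}{y-x}\Psi(x)-\frac{v-x}{y-x}\Psi(y)\Bigr|_\F:\ x<v<y\text{ in }I\cap[0,1]\Bigr\}, \]
where $\sup\emptyset=0$. This is the largest distance between $\Psi$ and one of its chords. It increases with $I$. As a function of $\Psi$ it is a seminorm that vanishes on affine functions, and $V(\Psi;I)\le2\sup_{I\cap[0,1]}|\Psi|_\F$. Our measure of time-variation on $I$ and its estimator are
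\[ M(I)=V(\Lambda;I),\qquad \hat M_T(I)=V(\hat\Lambda_T;I). \]
The map $u\mapsto\hat M_T([0,u])$ is continuous. To see this, write $(x,v,y)=u\cdot(x',v',y')$ and use that $\hat\Lambda_T$ is Lipschitz.

The size of the signal and the size of the noise at scale $h>0$ are
\[ G(h)=M([0,u_0+h]),\qquad N_T(h)=V\bigl(\hat\Lambda_T-\Lambda;[u_0-h,u_0+h]\bigr). \]
Both are nondecreasing, and $N_T(1)$ is the noise in the whole sample. If $u_0<1$, then $G(h)>0$ for all $h>0$. By Lemma \ref{lem-geom}, $G(h)$ and $\D(u_0+h)$ agree up to a factor of two.

\section{Estimating the Gradual Change Point $\boldsymbol{u_0}$}

Fix a sequence $\eta_T\in(0,1)$ with $\eta_T\to0$. If $\hat M_T([0,1])<\sqrt{\eta_T}$, we report no change and set $\hat u_0=1$. Otherwise we proceed in two stages.

\medskip\noindent
\textbf{Pilot stage.} Let
\[ \tilde u=\min\{u:\hat M_T([0,u])\ge\eta_T\},\qquad \bar u=\min\{u:\hat M_T([0,u])\ge\sqrt{\eta_T}\}, \]
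and put $w_0=\bar u-\tilde u$ and $x_0=\tilde u-3w_0$. The growth of the signal from one scale to the next is estimated at the coarse scales, where the noise is negligible:
\begin{equation}\label{Rhat}
\hat R=400\sup_{h\ge w_0}\frac{\hat M_T([0,\tilde u+5h])}{\hat M_T([0,\tilde u+h])}.
\end{equation}

\noindent
\textbf{Search stage.} The $j$-th bracket is $[x_j,x_j+3w_j]$, where $w_j=(2/3)^jw_0$ and
\begin{equation}\label{rule}
x_{j+1}=\begin{cases}
x_j&\text{if }\ \hat M_T([x_j-w_j,x_j+4w_j])\le\hat R\,\hat M_T([x_j-w_j,x_j+2w_j]),\\
x_j+w_j&\text{otherwise.}
\end{cases}
\end{equation}
Thus the right third of the bracket is discarded if a noticeable share of the local variation occurs before it. Otherwise the left third is discarded. With $J$ the first index such that $w_J\le1/T$, the estimator is
\[ \hat u_0=\max\{x_J,0\}. \]

\section{Asymptotic Properties}

\subsection{Assumptions}

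A \emph{profile} is a nondecreasing Lipschitz function $\gamma$ on $[0,1]$ that vanishes only at $0$ and satisfies
\[ b_1\gamma(h)\le\gamma(2h)\le b_2\gamma(h)\qquad(0<h\le1/2) \]
for some constants $1<b_1\le b_2$. The main example is $\gamma(h)=ch^{\kappa-1}$ with $\kappa\ge2$. Logarithmic factors and exponents that oscillate with the scale are also possible. We write $g(h)=\int_0^h\gamma$ and impose one condition on the signal and one on the noise.

\begin{itemize}
\item[(S)] There are a profile $\gamma$ and constants $A\ge1$ and $0<\bar h\le\min\{1/4,1-u_0\}$ such that $g(h)\le\D(u_0+h)\le Ag(h)$ for $0<h\le\bar h$.
\item[(N)] There are a constant $C_1$ and a continuous nonincreasing function $s$ on $[1,\infty)$, with $s(x)\to0$ as $x\to\infty$ and $\inf_xxs(x)>0$, such that for all $0\le t_0<T$ and $x\ge1$,
\[ \ex\max_{k\le\min\{x,T-t_0\}}\Bigl|\sum_{t=t_0+1}^{t_0+k}(Y_{t,T}-\ex Y_{t,T})\Bigr|_\F\le C_1\,x\,s(x). \]
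\end{itemize}

Condition \eqref{kappa} implies (S). Indeed, Lemma \ref{lem-geom} forces $\kappa\ge2$, and we may take $g(h)=\frac23c_\kappa h^\kappa$, $A=2$ and $\bar h$ small. Condition (N) is a law of large numbers with an unspecified speed. We verify it in three settings. Let $\alpha(k)$ be the supremum of $|\pr(E\cap E')-\pr(E)\pr(E')|$ over all $t,T$ and all $E\in\sigma(X_{i,T}:i\le t)$, $E'\in\sigma(X_{i,T}:i\ge t+k)$.

\begin{itemize}
\item[(N1)] \emph{Conditions (C2) and (C3) of Vogt and Dette.} The coefficients $\alpha(k)$ decay geometrically. There are an even $r\ge4$, a number $r'>r$ and a semimetric $d_\F$ under which $\F$ is compact, with covering numbers satisfying $\int_0^1\mathcal N(w,\F,d_\F)^{1/r}dw<\infty$. Moreover, $\|\,|Y_{t,T}|_\F\|_{r'}\le C$ and $\|f(X_{t,T})-f'(X_{t,T})\|_{r'}\le Cd_\F(f,f')$.
\item[(N2)] \emph{Arbitrary tails and mixing rates.} Each $f\in\F$ has the form $f(x)=\langle e_f,\phi(x)\rangle$, where $\phi$ maps into a separable Hilbert space, $\phi(X_{t,T})$ is integrable and $\|e_f\|\le1$. Moreover,
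\[ \pr\bigl(\|\phi(X_{t,T})-\ex\phi(X_{t,T})\|>Q(v)\bigr)\le v\quad(0<v\le1),\qquad \alpha(k)\le a(k)\quad(k\ge1). \]
Here $Q:(0,1]\to(0,\infty)$ is nonincreasing and integrable, and $a(k)\in[0,1]$ is nonincreasing with limit zero.
\item[(N3)] \emph{Long or negative memory.} For some $H\in(0,1)$ and $r>1/H$, every sum $S$ of $n$ consecutive terms $Y_{t,T}-\ex Y_{t,T}$ satisfies $\|\,|S|_\F\|_r\le Cn^H$.
\end{itemize}

The representation in (N2) is available in Examples \ref{ex1} and \ref{ex2}. Condition (N3) does not require mixing. It holds with $r=2$ if $\F$ is finite, $H>1/2$ and the lag-$k$ covariances of each $f(X_{t,T})$ are uniformly $O((1+k)^{2H-2})$. For every $H\in(0,1)$ it holds for the mean in the model
\begin{equation}\label{gauss}
X_{t,T}=\mu(t/T)+\varepsilon_t,
\end{equation}
where $\{\varepsilon_t\}$ is a centred stationary Gaussian process whose spectral density satisfies $\varphi(\lambda)\asymp|\lambda|^{1-2H}$ on $[-\pi,\pi]$. In that model, $S$ is Gaussian with variance at most $C\int_{-\pi}^{\pi}\min\{n^2,\lambda^{-2}\}|\lambda|^{1-2H}d\lambda\le Cn^{2H}$.

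\begin{proposition}\label{prop-noise}
Condition (N) holds with $s(x)=x^{-1/2}$ under (N1) and with $s(x)=x^{H-1}$ under (N3). Under (N2) it holds with an absolute constant $C_1$ and
\begin{equation}\label{sQa}
s(x)=\inf_{0<v\le1}\Bigl\{\int_0^vQ(w)\,dw+\Bigl(\frac1x\int_v^1m(w)Q^2(w)\,dw\Bigr)^{1/2}\Bigr\},
\end{equation}
where $m(w)=\min\{k\ge1:a(k)\le w\}$.
\end{proposition}

\subsection{A pathwise bound on the estimation error}

Our first theorem uses neither (S) nor (N). It asks only that the change is of finite order, in the sense that for some $L\ge1$,
\begin{equation}\label{doubling}
G(4h)\le LG(h)\qquad\text{for all }h>0.
\end{equation}
There is then a number $h_*\in(0,1/4]$ such that
\begin{equation}\label{hstar}
\frac{G(4h)}{G(h)}\le32\,\frac{G(4h_*)}{G(h_*)}\qquad\text{for all }0<h\le h_*.
\end{equation}
Any point at which the ratio reaches half of its supremum over $(0,1/4]$ will do. Let
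\[ h_T=\sup\Bigl\{h\in(0,h_*]:N_T(4h)\ge\frac{G(h)}{4000L^2}\Bigr\} \]
be the largest scale at which the realized noise competes with the signal.

\begin{theorem}\label{thm-path}
Suppose that $u_0<1$, that \eqref{doubling} and \eqref{hstar} hold and that $2\sqrt{\eta_T}<\min\{1/L,G(h_*)\}$. Then for every realization with $N_T(1)\le\eta_T/2$,
\[ |\hat u_0-u_0|\le3\max\{h_T,1/T\}. \]
\end{theorem}

The right-hand side does not contain $\eta_T$, and at each scale it involves only the noise in a neighbourhood of $u_0$ of that size.

\subsection{Convergence of the estimator $\boldsymbol{\hat u_0}$}

Given $\gamma$ and $s$, let $\rho_T\in[1/T,1]$ be the smallest solution of
\begin{equation}\label{rho}
\gamma(\rho_T)=s(T\rho_T).
\end{equation}
By continuity a solution exists for large $T$. Moreover, $\rho_T\to0$ and $T\rho_T\to\infty$.

\begin{theorem}\label{thm-rate}
Let (N) hold and let $s(T)=o(\eta_T)$. Then $\hat u_0\to u_0$ in probability. If (S) holds as well, then
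\[ \hat u_0-u_0=O_p(\rho_T). \]
More precisely, there are constants $C$ and $T_*$ such that for all $T\ge T_*$ and all integers $k\ge0$,
\begin{equation}\label{tail}
\pr\bigl(|\hat u_0-u_0|>3\cdot2^k\rho_T\bigr)\le C\,b_1^{-k}+C\,s(T)/\eta_T .
\end{equation}
If $A\le2$, then $C$ and $T_*$ depend only on $\gamma,\bar h,s,C_0,C_1$ and the sequence $(\eta_T)$.
\end{theorem}

The restriction $A\le2$ concerns uniformity only. Any other fixed bound on $A$ can be accommodated by enlarging the number $400$ in \eqref{Rhat}.

\begin{corollary}\label{cor}
Let $\eta_T\to0$ and $\sqrt T\eta_T\to\infty$. Under the assumptions of Theorem 5.3 of Vogt and Dette (2015), that is, their conditions (C1)--(C4) together with \eqref{kappa},
\[ \hat u_0-u_0=O_p\bigl(T^{-1/(2\kappa-1)}\bigr). \]
\end{corollary}

The corollary is Theorem \ref{thm-rate} with $s(x)=x^{-1/2}$. The threshold estimator of Vogt and Dette does not achieve this rate. It is the Lebesgue measure of the set on which an estimate of $\D$, with uniform error $O_p(T^{-1/2})$, is at most $\tau_T/\sqrt T$. By \eqref{kappa}, its error therefore equals $(1+o_p(1))(\tau_T/(c_\kappa\sqrt T))^{1/\kappa}$.

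The same estimator $\hat u_0$ covers many settings without a functional central limit theorem. If $\gamma(h)=ch^{\kappa-1}$ and $s(x)\asymp x^{-\theta}(\log x)^\nu$ as $x\to\infty$, then \eqref{rho} gives
\[ \rho_T\asymp\bigl(T^{-\theta}(\log T)^\nu\bigr)^{1/(\kappa-1+\theta)}. \]
The table evaluates \eqref{sQa} for $Q(v)=Cv^{-1/p}$ with $1<p\le\infty$, which covers variables with a bounded $p$-th moment. The last row refers to model \eqref{gauss}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Dependence & Range & $\theta$ & $\nu$\\
\hline
geometric $a(k)$ & $p>2$ & $1/2$ & $0$\\
 & $p=2$ & $1/2$ & $1$\\
 & $p<2$ & $1-1/p$ & $1-1/p$\\
$a(k)=k^{-\beta}$, $\beta>0$ & $1/\beta+2/p<1$ & $1/2$ & $0$\\
 & $1/\beta+2/p=1$ & $1/2$ & $1/2$\\
 & $1/\beta+2/p>1$ & $(1-1/p)\beta/(1+\beta)$ & $0$\\
independence & $p<2$ & $1-1/p$ & $0$\\
fractional Gaussian & $0<H<1$ & $1-H$ & $0$\\
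\hline
\end{tabular}
\end{center}

The single choice $\eta_T=1/\log T$ serves for all rows and all $\kappa$. For comparison, thresholding an estimate of $\D$ at a level just above $s(T)$ yields $s(T)^{1/\kappa}$. This requires knowledge of $s$, and it is slower by a power of $T$ in every row.

\subsection{Optimality of the rate}

We next show that $\rho_T$ cannot be improved, even for the mean of a real process and even if $\gamma$, $Q$ and $a$ are known. Fix a profile $\gamma$, a number $\bar h\in(0,1/4]$ and $C_0\ge2\Lip(\gamma)$. Consider the real locally stationary processes that satisfy \eqref{bias} and (S) for $\F=\{\mathrm{id}\}$ and $A=2$. Let $\mathcal P$ consist of either
\begin{itemize}
\item[(a)] those that satisfy (N2) with $\phi=\mathrm{id}$ and a given pair $(Q,a)$, in which case $s$ is defined by \eqref{sQa}; or
\item[(b)] those of the form \eqref{gauss} with a given error process, in which case $s(x)=x^{H-1}$.
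\end{itemize}

\begin{theorem}\label{thm-lower}
In both cases, with the infimum taken over all estimators $\check u$,
\[ \lim_{c\searrow0}\ \liminf_{T\to\infty}\ \inf_{\check u}\ \sup_{\mathcal P}\ \pr\bigl(|\check u-u_0|\ge c\rho_T\bigr)\ge\frac12 . \]
\end{theorem}

The bound \eqref{tail} is uniform over $\mathcal P$. Hence $\rho_T$ is the minimax rate for every triple $(\gamma,Q,a)$ and every pair $(\gamma,H)$, and $\hat u_0$ attains it simultaneously on all of these classes for which $s(T)=o(\eta_T)$.

In case (a) the shape of the marginal distribution may vary over time, as local stationarity permits. For this reason robust methods cannot remove the effect of heavy tails. If the errors are known to be identically distributed, one may instead apply the estimator to a bounded feature.

\subsection{Choice of the pilot level $\boldsymbol{\eta_T}$}

A larger threshold $\tau_T$ slows down the estimator of Vogt and Dette. A larger null sequence $\eta_T$ only increases the sample size from which our bounds apply, so $\eta_T$ may tend to zero as slowly as one likes. Still, any fixed choice excludes processes whose law of large numbers is slower. No method can avoid an exclusion of this kind.

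\begin{theorem}\label{thm-imposs}
Let $\F=\{\mathrm{id}\}$. For every sequence of estimators $\check u_T$ there is a bounded, strongly mixing, locally stationary process, satisfying \eqref{bias} and \eqref{kappa} with $\kappa=2$, for which $\check u_T$ does not converge to $u_0$ in probability.
\end{theorem}

\section{Implementation}

The estimator is computed as follows.
\begin{itemize}
\item[] \emph{Step 1.} Find the points $\tilde u$ and $\bar u$ at which the nondecreasing function $u\mapsto\hat M_T([0,u])$ reaches $\eta_T$ and $\sqrt{\eta_T}$, and obtain $\hat R$ from the same function.
\item[] \emph{Step 2.} Apply the rule \eqref{rule} until $w_j\le1/T$. This takes $O(\log T)$ iterations.
\end{itemize}
For a single function $f$, the statistic $\hat M_T(I)$ is the largest vertical gap between the polygon $\hat\Lambda_T$ and its least concave majorant or greatest convex minorant on $I\cap[0,1]$. It can be computed in time linear in the number of observations in $I$. Since the brackets shrink geometrically, Step 2 needs $O(T|\F|)$ operations for finite $\F$. No long-run variance, tail index or memory parameter is estimated.

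The numerical constants were chosen to keep the proofs short, and we have not studied the finite sample performance. Note also that $\hat u_0$ may err on either side of $u_0$. It does not provide the control of underestimation that a calibrated threshold gives.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Below, $C$ is a constant that may change from line to line, and $\|\cdot\|_r$ is the $L_r$-norm. The definition of a profile gives
\begin{equation}\label{profile}
g(2h)\le2b_2\,g(h)\quad(h\le1/2),\qquad h\gamma(h)\le2b_2\,g(h)\quad(h\le1).
\end{equation}
The second inequality follows from $g(h)\ge(h/2)\gamma(h/2)$.

\subsection*{Auxiliary Results}

\begin{lemma}\label{lem-geom}
Let $h>0$.
\begin{itemize}
\item[(i)] If $I\cap[0,1]\subset[u_0-h,u_0+h]$, then $|\hat M_T(I)-M(I)|\le N_T(h)$. If $I\subset(-\infty,u_0]$, then $M(I)=0$.
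\item[(ii)] If $u_0+h\le1$, then $\D(u_0+h)\le G(h)\le2\D(u_0+h)$.
\item[(iii)] $G(h)\le C_0\min\{h^2,1\}$ and $M([u_0-h,u_0+h])\ge G(h)/4$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
Part (i) holds because $V$ is a seminorm and $\Lambda$ is linear on $[0,u_0]$. For (ii), put $u=u_0+h$. The choice $x=0$, $y=u$ gives the first inequality. Subtracting the linear function $v\mapsto(v/u)\Lambda(u)$ from $\Lambda$ gives the second.

For (iii), let $\Lambda_0(y)=\Lambda(y)-y\mu(0)$, which vanishes on $[0,u_0]$. Let $\Delta$ be the supremum of $|\Lambda_0(y)|_\F$ over $y\le\min\{u_0+h,1\}$. Then $G(h)\le2\Delta\le C_0\min\{h^2,1\}$. If $u_0\le h$, then $M([u_0-h,u_0+h])=G(h)$. Otherwise the triple $u_0-h<u_0<y$, with $y\le\min\{u_0+h,1\}$, shows that
\[ M([u_0-h,u_0+h])\ge\frac{h}{y-u_0+h}|\Lambda_0(y)|_\F\ge\frac12|\Lambda_0(y)|_\F . \]
The left-hand side is therefore at least $\Delta/2\ge G(h)/4$. \qed

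\begin{lemma}\label{lem-noise}
Under (N), $\ex N_T(h)\le Ch\,s(Th)$ for $1/T\le h\le1$, where $C$ depends only on $C_0$, $C_1$ and $s$.
\end{lemma}

\noindent\textbf{Proof.}
The set $I=[u_0-h,u_0+h]\cap[0,1]$ lies in a grid interval $[t_0/T,(t_0+n)/T]\subset[0,1]$ with $n\le2Th+2\le4Th$. The function $\hat\Lambda_T-\ex\hat\Lambda_T$ is linear between grid points. Subtracting its value at $t_0/T$ and using (N), we get
\[ \ex V(\hat\Lambda_T-\ex\hat\Lambda_T;I)\le8C_1h\,s(4Th)\le8C_1h\,s(Th). \]
By \eqref{bias}, the function $\ex\hat\Lambda_T-\Lambda$ is Lipschitz with constant $2C_0/T$, so it contributes at most $4C_0h/T$. Finally, $1/T\le1/(Th)\le Cs(Th)$. \qed

\medskip
The last lemma provides the least favourable direction for the lower bound.

\begin{lemma}\label{lem-weights}
Let $s$ be given by \eqref{sQa}, and put $Q_j=Q(2^{-j})$ and $m_j=m(2^{-j})$. For every real $n\ge1$ there are weights $\vartheta_j\in[0,1]$, $j\ge1$, such that
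\[ n\sum_{j\ge1}\frac{2^{-j}\vartheta_j^2}{m_j}\le3\qquad\text{and}\qquad s(n)\le\sum_{j\ge1}2^{-j}Q_j\vartheta_j<\infty . \]
\end{lemma}

\noindent\textbf{Proof.}
The sequence $2^jm_j$ increases to infinity and $m_0=1$. Let $l\ge0$ be the largest index with $2^lm_l\le n$, and put $\Gamma=\sum_{j=1}^l2^{-j}m_jQ_j^2$. Define
\[ \vartheta_j=\frac{m_jQ_j}{\sqrt{n\Gamma}}\quad(1\le j\le l),\qquad\vartheta_j=1\quad(j>l). \]
For $j\le l$ we have $\Gamma\ge2^{-j}m_jQ_j^2$, and hence $\vartheta_j^2\le2^jm_j/n\le1$. The indices $j\le l$ contribute at most $1$ to the first expression. The remaining indices contribute at most $n2^{-l}/m_{l+1}<2$.

On $[2^{-j},2^{-j+1}]$ we have $Q\le Q_j$ and $m\le m_j$. Therefore
\[ \sum_{j\ge1}2^{-j}Q_j\vartheta_j=\sum_{j>l}2^{-j}Q_j+\sqrt{\frac\Gamma n}\ge\int_0^{2^{-l}}Q+\Bigl(\frac1n\int_{2^{-l}}^1mQ^2\Bigr)^{1/2}\ge s(n). \]
The sum is finite because $\sum_j2^{-j}Q_j\le2\int_0^1Q$. \qed

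\subsection*{Proof of Proposition \ref{prop-noise}}

Write $S_k=\sum_{t=t_0+1}^{t_0+k}(Y_{t,T}-\ex Y_{t,T})$ and $n=\min\{\lfloor x\rfloor,T-t_0\}$.

\medskip\noindent
\textbf{Case (N3).} Let $2^l\le n<2^{l+1}$. Each $S_k$ with $k\le n$ is a sum over dyadic blocks, with at most one block of each length $2^i$, $0\le i\le l$. There are at most $n2^{-i}$ blocks of length $2^i$. Since $H>1/r$,
\[ \Bigl\|\max_{k\le n}|S_k|_\F\Bigr\|_r\le C\sum_{i=0}^l(n2^{-i})^{1/r}2^{iH}\le Cn^H . \]

\noindent
\textbf{Case (N1).} We use two known results. First, if $\xi_1,\dots,\xi_n$ are centred and geometrically strongly mixing, $r$ is even and $r'>r$, then $\|\sum_t\xi_t\|_r\le C\sqrt n\max_t\|\xi_t\|_{r'}$ [Doukhan (1994), Section 1.4, Theorem 2]. Second, a separable process with $\|Z_f-Z_{f'}\|_r\le d_\F(f,f')$ satisfies
\[ \Bigl\|\sup_{f,f'}|Z_f-Z_{f'}|\Bigr\|_r\le C\int_0^{\operatorname{diam}\F}\mathcal N(w/2,\F,d_\F)^{1/r}dw \]
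[van der Vaart and Wellner (1996), Corollary 2.2.5]. The first result gives $\|S_n(f)\|_r\le C\sqrt n$ and $\|S_n(f)-S_n(f')\|_r\le C\sqrt n\,d_\F(f,f')$. The second then gives (N3) with $H=1/2$. The same chaining step is used by Vogt and Dette.

\medskip\noindent
\textbf{Case (N2).} Let $\sigma(v)$ denote the expression in braces in \eqref{sQa}. The function $s$ is nonincreasing and $\sqrt x\,s(x)$ is nondecreasing, so $s$ is continuous. It tends to zero because $Q$ is integrable. Since $v+\sqrt{1-v}\ge1$, we also have $s(x)\ge Q(1)x^{-1/2}$.

The maximal inequality is a Hilbert space variant of that of Rio (1995), and we prove it by the usual truncation and martingale approximation. We need the covariance inequality of Merlev\`ede, Peligrad and Utev (1997, Lemma 2). If $\xi$ and $\xi'$ are bounded Hilbert space valued variables whose $\sigma$-fields have mixing coefficient $\alpha$, then
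\begin{equation}\label{cov}
|\ex\langle\xi,\xi'\rangle-\langle\ex\xi,\ex\xi'\rangle|\le18\int_0^\alpha Q_\xi(w)Q_{\xi'}(w)\,dw,
\end{equation}
where $Q_\xi(w)=\inf\{y\ge0:\pr(\|\xi\|>y)\le w\}$.

Since $m$ is nonincreasing and right-continuous, with $m\ge1=m(1)$, there is a smallest $v\in(0,1]$ such that $m(v)\le xv$. Put $q=m(v)$, so that $q\le xv$ and $a(q)\le v$. For $1\le t\le n$ define
\[ \xi_t=\phi(X_{t_0+t,T})-\ex\phi(X_{t_0+t,T}),\qquad \xi_t'=\xi_t\,1(\|\xi_t\|\le Q(v)),\qquad\zeta_t=\xi_t'-\ex\xi_t' . \]
Then $|S_k|_\F\le\|\sum_{t\le k}\xi_t\|$, $\ex\|\xi_t-\zeta_t\|\le2\int_0^vQ$ and $Q_{\xi'_t}(w)\le Q(w\vee v)$.

For $1\le i\le n/q$, let $\Xi_i$ be the sum of the $\zeta_t$ with $(i-1)q<t\le iq$. An incomplete block has norm at most $2qQ(v)\le2xvQ(v)$. Let $\mathcal G_i$ be generated by the observations in the first $i$ blocks, and let it be trivial for $i\le0$. For $t$ in block $i$, apply \eqref{cov} to $\xi'_t$ and the unit vector in the direction of $\ex[\zeta_t|\mathcal G_{i-2}]$. This gives $\ex\|\ex[\zeta_t|\mathcal G_{i-2}]\|\le18vQ(v)$, and hence
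\[ \sum_i\ex\bigl\|\ex[\Xi_i|\mathcal G_{i-2}]\bigr\|\le18\,xvQ(v). \]
The variables $\Xi_i-\ex[\Xi_i|\mathcal G_{i-2}]$ are martingale differences along the odd indices and along the even indices. By Doob's inequality, the maximal norm of their partial sums has expectation at most $4(\sum_i\ex\|\Xi_i\|^2)^{1/2}$. Put $a(0)=1$. The number of $k\in\{0,\dots,q-1\}$ with $a(k)>w$ is at most $m(w\vee v)$, so \eqref{cov} gives
\[ \sum_i\ex\|\Xi_i\|^2\le36x\int_0^1m(w\vee v)Q^2(w\vee v)\,dw\le36\bigl(xvQ(v)\bigr)^2+36x\int_v^1mQ^2 . \]
As $vQ(v)\le\int_0^vQ$, these bounds combine to $\ex\max_{k\le n}|S_k|_\F\le Cx\sigma(v)$ with an absolute constant $C$.

It remains to show that $\sigma(v)\le2\sigma(v')$ for all $v'\in(0,1]$. Suppose that $v'<v$. By minimality of $v$ and monotonicity of $m$, we have $m\ge xv$ on $(0,v)$. The Cauchy--Schwarz inequality gives $\int_{v'}^vQ\le(x^{-1}\int_{v'}^vmQ^2)^{1/2}$. If $v'>v$, then $x^{-1}\int_v^{v'}mQ^2\le vQ(v)\int_v^{v'}Q\le(\int_0^{v'}Q)^2$. In both cases the claim follows. \qed

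\subsection*{Proof of Theorem \ref{thm-path}}

Write $\eta=\eta_T$ and note that $\eta/2<\sqrt\eta/4$. By Lemma \ref{lem-geom}(i), $|\hat M_T(I)-M(I)|\le\eta/2$ for every interval $I$.

\medskip\noindent
\textbf{Step 1: the first bracket contains $u_0$.}
We have $\hat M_T([0,u_0+h_*])\ge G(h_*)-\eta/2>\sqrt\eta$. Hence $\tilde u$ and $\bar u$ exist and $\bar u\le u_0+h_*$. By continuity, $\hat M_T([0,\tilde u])=\eta$ and $\hat M_T([0,\bar u])=\sqrt\eta$. In particular $M([0,\tilde u])>0$, so the delay $z=\tilde u-u_0$ is positive. Moreover,
\[ G(4z)\le LG(z)\le\tfrac32L\eta<\tfrac34\sqrt\eta\le G(\bar u-u_0). \]
Since $G$ is nondecreasing,
\begin{equation}\label{delay}
4z<\bar u-u_0=z+w_0\le h_* .
\end{equation}
Thus $0<z<w_0\le h_*$, and $u_0\in[\tilde u-3w_0,\tilde u]=[x_0,x_0+3w_0]$.

\medskip\noindent
\textbf{Step 2: bounds on $\hat R$.}
For $u\ge\bar u$ we have $\hat M_T([0,u])\ge\sqrt\eta$, and so $M([0,u])/\hat M_T([0,u])\in[3/4,5/4]$. For $h\ge w_0$, the ratio in \eqref{Rhat} is therefore within a factor of two of $G(z+5h)/G(z+h)$. By \eqref{doubling}, the latter is at most $L^2$. By \eqref{delay}, the value $h=h_*-z$ is at least $w_0$ and satisfies $z+5h\ge4h_*$. Hence $\hat R\ge200\,G(4h_*)/G(h_*)$. Together with \eqref{hstar}, this gives
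\begin{equation}\label{Rbounds}
6\,\frac{G(4w)}{G(w)}\le\hat R\le800L^2\qquad\text{for all }0<w\le h_* .
\end{equation}

\noindent
\textbf{Step 3: no mistake is made above the scale $h_T$.}
Let $x=x_j$ and $w=w_j$, and suppose that $u_0\in[x,x+3w]$ and $w>h_T$. Since $w\le h_*$,
\[ e:=N_T(4w)<\frac{G(w)}{4000L^2}\le\frac{G(w)}{20}. \]
Put $I^-=[x-w,x+2w]$ and $I^+=[x-w,x+4w]$. Both intervals lie in $[u_0-4w,u_0+4w]$, and $I^+$ contains $[u_0-w,u_0+w]$. By Lemma \ref{lem-geom},
\[ \tfrac15G(w)\le\tfrac14G(w)-e\le\hat M_T(I^+)\le G(4w)+e\le\tfrac{21}{20}G(4w). \]
There are three cases.
\begin{itemize}
\item If $u_0<x+w$, then $I^-$ also contains $[u_0-w,u_0+w]$, so $\hat M_T(I^-)\ge G(w)/5$. By \eqref{Rbounds}, $\hat R\,\hat M_T(I^-)\ge\frac65G(4w)\ge\hat M_T(I^+)$. The next bracket is $[x,x+2w]$.
\item If $u_0>x+2w$, then $M(I^-)=0$. Hence $\hat R\,\hat M_T(I^-)\le800L^2e<G(w)/5\le\hat M_T(I^+)$. The next bracket is $[x+w,x+3w]$.
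\item If $u_0\in[x+w,x+2w]$, then $u_0$ belongs to both possible brackets.
\end{itemize}
In each case the next bracket contains $u_0$.

\medskip\noindent
\textbf{Step 4: conclusion.}
Let $j$ be the first index with $w_j\le\max\{h_T,1/T\}$, so that $j\le J$. By Steps 1 and 3, the $j$-th bracket contains $u_0$. The brackets are nested, so it also contains $x_J$. Since $u_0\ge0$, we obtain $|\hat u_0-u_0|\le|x_J-u_0|\le3w_j$. \qed

\subsection*{Proof of Theorem \ref{thm-rate}}

By Lemma \ref{lem-noise} and Markov's inequality, the event $\Omega_T=\{N_T(1)\le\eta_T/2\}$ has probability at least $1-Cs(T)/\eta_T$. If $u_0=1$, then $\hat u_0=1$ on $\Omega_T$. Let $u_0<1$ and $\epsilon>0$. As soon as $2\sqrt{\eta_T}<G(\epsilon)$, we have $u_0<\tilde u<\bar u\le u_0+\epsilon$ on $\Omega_T$, and therefore $|\hat u_0-u_0|\le3\epsilon$. This proves consistency.

Now assume (S). Lemma \ref{lem-geom} gives $g\le G\le2Ag$ on $(0,\bar h]$ and $G\le C_0$ everywhere. In view of \eqref{profile}, condition \eqref{doubling} holds with
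\[ L=\max\{8Ab_2^2,\ C_0/g(\bar h/4)\}. \]
If $A>2$, choose $h_*\in(0,\bar h/4]$ at which $G(4h)/G(h)$ reaches half of its supremum over that interval. If $A\le2$, we may assume that $A=2$, and we choose $h_*$ in the same way for the ratio $g(4h)/g(h)$. On $(0,\bar h/4]$ the two ratios then differ by a factor of at most $4$. In both cases \eqref{hstar} holds. In the second case, $L$, $h_*$ and the lower bound $g(h_*)$ for $G(h_*)$ depend only on $\gamma$, $\bar h$ and $C_0$. Thus Theorem \ref{thm-path} applies on $\Omega_T$ for all $T\ge T_*$, with $T_*$ as stated.

Since $\rho_T\ge1/T$, it remains to bound $\pr(h_T>2^k\rho_T)$. Put $y_j=2^j\rho_T$. On this event there are $j\ge k$ and $h\in(y_j,2y_j]$ with $h\le h_*$ and $N_T(4h)\ge G(h)/(4000L^2)$. By monotonicity, $N_T(8y_j)\ge g(y_j)/(4000L^2)$. Note that $1/T\le8y_j\le1$. Lemma \ref{lem-noise}, \eqref{profile} and \eqref{rho} now give
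\[ \pr(h_T>2^k\rho_T)\le C\sum_{j\ge k,\ y_j\le h_*}\frac{y_j\,s(T\rho_T)}{g(y_j)}\le C\sum_{j\ge k,\ y_j\le h_*}\frac{\gamma(\rho_T)}{\gamma(2^j\rho_T)}\le Cb_1^{-k}. \]
This proves \eqref{tail}. \qed

\subsection*{Proof of Theorem \ref{thm-lower}}

Fix $\epsilon\in(0,1/11]$. For each large $T$ we construct two members of $\mathcal P$ whose change points differ by $h=c_\epsilon\rho_T$, where $c_\epsilon>0$ does not depend on $T$. Their samples of size $T$ will be within total variation distance $C\epsilon$, where $C$ depends on neither $\epsilon$ nor $T$. Under one of the two processes, any estimator then errs by at least $h/2$ with probability at least $(1-C\epsilon)/2$. This implies the theorem.

\medskip\noindent
\textbf{Step 1: two mean functions.}
Put $K=8b_2$ and $n=T\rho_T$. Choose an integer $i\ge0$ with $2b_1^{-i}\le\epsilon$, and let $h=2^{-i}\rho_T/(K+1)$. Extend $\gamma$ by zero to negative arguments and define, for $|x|\le1/2$,
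\[ \mu_0(\tfrac12+x)=2\gamma(x-h),\qquad\mu_1(\tfrac12+x)=2\gamma\bigl(\max\{x-h,\min\{x,Kh\}\}\bigr). \]
Both functions are nondecreasing and Lipschitz with constant $2\Lip(\gamma)$. Their change points are $\frac12+h$ and $\frac12$.

We check (S). If a mean function is nondecreasing and vanishes on $[0,u_0]$, then $\Lambda$ is convex and nonnegative, and
\begin{equation}\label{convex}
(u_0/u)\Lambda(u)\le\D(u)\le\Lambda(u)\qquad(u\ge u_0).
\end{equation}
For $u=u_0+x$ with $0<x\le1/4$, we have $u_0/u\ge2/3$. Under $\mu_0$, $\Lambda(u)=2g(x)$. Under $\mu_1$, the argument of $\gamma$ lies between $Kx/(K+1)$ and $x$, so \eqref{profile} gives
\[ 2g(x)\ge\Lambda(u)\ge2g\Bigl(\frac{Kx}{K+1}\Bigr)\ge2g(x)-\frac{2x\gamma(x)}{K+1}\ge\frac32g(x). \]
Hence (S) holds with $A=2$ for both functions.

Let $\psi=\mu_1-\mu_0$, extended by zero to $\R$, and let $\delta=2\gamma(Kh)$. The function $\psi$ vanishes outside $[\frac12,\frac12+(K+1)h]$. On this interval both $\mu_0$ and $\mu_1$ increase from $0$ to $\delta$. Consequently $0\le\psi\le\delta$, the total variation of $\psi$ is at most $2\delta$, and $\psi(t/T)\ne0$ for at most $2n$ integers $t$. Finally,
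\begin{equation}\label{delta}
\delta\le2\gamma(2^{-i}\rho_T)\le\epsilon\gamma(\rho_T)=\epsilon s(n).
\end{equation}

\noindent
\textbf{Step 2: case (b).}
Let $\Sigma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_T)$, let $b=(\psi(t/T))_{t\le T}$ and let $\hat b(\lambda)=\sum_t\psi(t/T)e^{\mathrm it\lambda}$. Step 1 and summation by parts give $|\hat b(\lambda)|\le C\delta\min\{n,1/|\lambda|\}$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[ b^\top\Sigma^{-1}b=\sup_{y\ne0}\frac{(y^\top b)^2}{y^\top\Sigma y}\le C\int_{-\pi}^\pi\frac{|\hat b(\lambda)|^2}{\varphi(\lambda)}\,d\lambda\le C\delta^2n^{2-2H}\le C\epsilon^2 . \]
The left-hand side is twice the Kullback--Leibler divergence between the samples with means $\mu_0$ and $\mu_1$. Pinsker's inequality completes this case.

\medskip\noindent
\textbf{Step 3: the processes in case (a).}
We hide $\psi$ in the signs of blocks that are longer and higher the rarer they are. Long excursions of this kind also underlie the counterexamples of Doukhan, Massart and Rio (1994). Take $Q_j$, $m_j$ and $\vartheta_j$ from Lemma \ref{lem-weights}, and put $\pi_j=2^{-j-2}$. For $j\ge1$ and $r\in\mathbb Z$, let $B_{j,r}$ be Bernoulli with parameter $\pi_j/m_j$ and let $Z_{j,r}$ be uniform on $[-1,1]$, all independent. If $B_{j,r}=1$, we say that a block $(j,r)$ of level $j$ covers the times $r,\dots,r+m_j-1$.

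The expected number of level $j$ blocks covering a given time is $\pi_j$, and $\sum_j\pi_j=1/4$. Let $\tilde\pi_j$ be the probability that a given time is covered by exactly one block and that this block has level $j$. Then $\frac34\pi_j\le\tilde\pi_j\le\pi_j$. By Lemma \ref{lem-weights} and \eqref{delta},
\[ \omega:=\frac{2\delta}{\sum_j\tilde\pi_jQ_j\vartheta_j}\le\frac{32\,\delta}{3s(n)}\le11\epsilon\le1 . \]
If $(j,r)$ is the only block covering $t$, define
\begin{equation}\label{W}
W_t(u)=\tfrac12Q_j\,\sgn\bigl(\omega\vartheta_j\psi(u)/\delta-Z_{j,r}\bigr).
\end{equation}
If no block or more than one block covers $t$, let $W_t(u)=0$. Since $\ex\sgn(y-Z_{j,r})=y$ for $y\in[0,1]$, we have $\ex W_t(u)=\psi(u)$. The stationary processes
\[ X_t^0(u)=\mu_0(u)+W_t(0),\qquad X_t^1(u)=\mu_0(u)+W_t(u) \]
therefore have means $\mu_0(u)$ and $\mu_1(u)$. We obtain two arrays by evaluating them at $u=t/T'$ for every sample size $T'$.

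\medskip\noindent
\textbf{Step 4: both arrays belong to $\mathcal P$.}
Conditions \eqref{bias} and (S) follow from Step 1. Since $W_t(u)$ is monotone in $\psi(u)$, we have $\ex|W_t(u)-W_t(u')|=|\psi(u)-\psi(u')|$. Hence Definition \ref{def-ls} holds with $\ex U_{t,T'}(u)\le6\Lip(\gamma)$.

For large $T$ we have $\delta\le Q(1)/2$. A centred observation is then bounded in modulus by $Q_j$ if its time is covered by a single block of level $j$, and by $Q(1)$ otherwise. It can exceed $Q(v)$ only if $2^{-j}<v$. This has probability at most $\sum_{j:2^{-j}<v}\pi_j\le v$.

To bound $\alpha(k)$, fix $t$ and recompute the observations at times $\ge t+k$ after deleting all blocks that start at or before $t$. The recomputed variables are independent of the observations up to time $t$. They agree with the original ones unless some block covers both $t$ and $t+k$, so $\alpha(k)$ is at most the probability of that event. Such a block has $m_j>k$, that is, $2^{-j}<a(k)$. Thus $\alpha(k)\le\sum_{j:2^{-j}<a(k)}\pi_j\le a(k)$.

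\medskip\noindent
\textbf{Step 5: the two samples are close.}
Define a third sample $X^2$ of size $T$ in the same way as $X^1$, but with $\psi(t/T)$ in \eqref{W} replaced by $\psi(r/T)$, the value at the start of the block. The samples $X^1$ and $X^2$ can differ only if, for some $(j,r)$ with $B_{j,r}=1$, the variable $Z_{j,r}$ falls in a fixed interval of length at most
\[ \frac{\omega\vartheta_j}{\delta}\sum_{t=r}^{r+m_j-1}\Bigl|\psi\Bigl(\frac{t+1}T\Bigr)-\psi\Bigl(\frac tT\Bigr)\Bigr| . \]
For each $j$, these lengths sum over $r$ to at most $2\omega m_j$. Hence $\pr(X^1\ne X^2)\le\omega\sum_j\pi_j\le\omega$.

The sample $X^2$ is a function of the independent variables $B_{j,r}\sgn(\omega\vartheta_j\psi(r/T)/\delta-Z_{j,r})$, and $X^0$ is the same function of the variables $B_{j,r}\sgn(-Z_{j,r})$. The Kullback--Leibler divergence of a random sign with mean $y$ from a symmetric sign is at most $y^2$. At most $2n$ values of $r$ contribute. By Lemma \ref{lem-weights}, the divergence of the law of $X^2$ from that of $X^0$ is at most
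\[ 2n\sum_{j\ge1}\frac{\pi_j}{m_j}\,\omega^2\vartheta_j^2\le\frac32\omega^2 . \]
By Pinsker's inequality and the triangle inequality, the total variation distance between the samples $X^0$ and $X^1$ is at most $2\omega\le22\epsilon$. \qed

\subsection*{Proof of Theorem \ref{thm-imposs}}

Suppose that $\check u_T$ is consistent for all processes of the stated kind. We use a diagonal construction in which rare events offset the apparent mean, in the spirit of Bahadur and Savage (1956). Let $e_t$ be independent and uniform on $[-1/2,1/2]$. We choose integers $1=T_0<T_1<\cdots$ inductively. Put $\epsilon_l=4^{-l}/T_{l-1}$ and $I_{l,t}=\max_{0\le i<T_l}B_{l,t-i}$. Here the $B_{l,t}$ are Bernoulli variables, independent of each other and of $\{e_t\}$, whose parameter depends on $l$ only and is such that $\ex I_{l,t}=2^{-l}$.

Given $T_0,\dots,T_{k-1}$, consider the array generated by
\[ X_t^{(k)}(u)=(u-\tfrac12)_++e_t+(u-\tfrac14)_+\Bigl\{\sum_{l=1}^{k-1}\epsilon_l(1-2^lI_{l,t})+\epsilon_k\Bigr\} \]
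at $u=t/T$. It is bounded, Lipschitz in $u$ and has a finite range of dependence. Its change point is $1/4$, and \eqref{kappa} holds with $\kappa=2$ by \eqref{convex}. We can therefore choose $T_k>T_{k-1}$ such that $\check u_{T_k}\le3/8$ with probability at least $1-1/k$ under this process. Now let
\[ X_t(u)=(u-\tfrac12)_++e_t+(u-\tfrac14)_+\sum_{l=1}^\infty\epsilon_l(1-2^lI_{l,t}). \]
Since $\sum_l2^l\epsilon_l\le1$, this process is bounded and Lipschitz in $u$. Its mean is $(u-\frac12)_+$, so $u_0=1/2$ and $\kappa=2$. The deletion argument in Step 4 above gives $\alpha(i)\le\sum_{l:T_l>i}2^{-l}$, which tends to zero. The process is thus of the stated kind.

The event $I_{k,1}=I_{k,T_k}=0$ has probability at least $1-2^{1-k}$ and implies $I_{k,t}=0$ for $1\le t\le T_k$. On this event, for these $t$,
\[ |X_t(u)-X_t^{(k)}(u)|\le\sum_{l>k}2^l\epsilon_l\le2^{-k}/T_k . \]
Conditionally on the $B_{l,t}$, both samples consist of independent uniform variables on intervals of length one. The total variation distance between the two samples of size $T_k$ is therefore at most $2^{1-k}+2^{-k}$. It follows that $\pr(\check u_{T_k}\le3/8)\to1$ under the process $X$. This contradicts consistency at $u_0=1/2$. \qed

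\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bahadur, R.\,R. and Savage, L.\,J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} \textbf{27}.

Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

Ben Hariz, S., Wylie, J.\,J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. \emph{Ann. Statist.} \textbf{35}.

Bloomfield, P. (1992). Trends in global temperature. \emph{Climatic Change} \textbf{21}.

Cont, R. (2001). Empirical properties of asset returns: stylized facts and statistical issues. \emph{Quant. Finance} \textbf{1}.

Doukhan, P. (1994). \emph{Mixing: Properties and Examples.} Springer.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{30}.

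Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} \textbf{34}.

Gurdogan, H. and Menz, G. (2026). A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271.

Hu\v{s}kov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Kiefer, J. (1953). Sequential minimax search for a maximum. \emph{Proc. Amer. Math. Soc.} \textbf{4}.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. \emph{Electron. J. Stat.} \textbf{7}.

Merlev\`ede, F., Peligrad, M. and Utev, S. (1997). Sharp conditions for the CLT of linear processes in a Hilbert space. \emph{J. Theoret. Probab.} \textbf{10}.

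Nie, L. and Nicolae, D. (2021). A nonparametric method for gradual change problems with statistical guarantees. \emph{Adv. Neural Inf. Process. Syst.} \textbf{34}.

Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. \emph{Ann. Statist.} \textbf{28}.

Raimondo, M. (1998). Minimax estimation of sharp change points. \emph{Ann. Statist.} \textbf{26}.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. \emph{Ann. Probab.} \textbf{23}.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} \textbf{105}.

van der Vaart, A.\,W. and Wellner, J.\,A. (1996). \emph{Weak Convergence and Empirical Processes.} Springer.

Vogt, M. (2012). Nonparametric regression for locally stationary time series. \emph{Ann. Statist.} \textbf{40}.

Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. \emph{Ann. Statist.} \textbf{43}. Theorems and conditions are numbered as in arXiv:1403.3808.

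Wang, Y. (1999). Change-points via wavelets for indirect data. \emph{Statist. Sinica} \textbf{9}.

Wishart, J. (2011). Minimax lower bound for kink location estimators in a nonparametric regression model with long-range dependence. arXiv:1107.5859.

Wishart, J. and Kulik, R. (2010). Kink estimation in stochastic regression with dependent errors and predictors. \emph{Electron. J. Stat.} \textbf{4}.

\endgroup
\end{document}
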